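# Rewarding Human Control: Lower Bounds and Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Can an agent be rewarded for keeping a human in control? Carey and Everitt (2023) formalise control as shutdown instructability, and obtain it by constrained optimisation. We ask whether an expected score can replace their constraints, when the designer knows the human's utility but not the probabilities in the environment. We construct a shutdown problem, in which the human has $N$ possible observations, where no score of a single episode improves on a trivial baseline by more than $2/N$, whatever the agent is asked to report. Without reports, a score must examine $\Omega(\sqrt N)$ independent episodes jointly to beat the baseline by a constant, even if it is unbounded and exactly maximised. This is tight: with bounded utilities and rewards, $O(\sqrt N)$ episodes approximate constrained optimisation to any fixed tolerance in every shutdown problem. If the agent also reports a forecast, two episodes suffice.

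## 1 INTRODUCTION

A shutdown button is useful only if it is pressed at the right times. Carey and Everitt (2023) therefore require a *shutdown instructable* agent to be obedient, to be cautious, and to ensure *vigilance*: the human asks for shutdown whenever their observations show that continuing is harmful in expectation.

They analyse three algorithms that give the agent a reward, and each needs strong assumptions. For the two indifference methods, vigilance is itself assumed. Only their fourth algorithm, which imposes instructability as a constraint, works in general. This leaves open whether a better reward could do the same.

As a running example, consider an assistant that makes routine changes. A human sees which of $N$ clients each change affects, and approves it. In one world, a change helps with probability $2/3$ and harms otherwise, whoever the client is. In another, changes always help two thirds of the clients and always harm the rest. The average benefit is the same, but the human is vigilant only in the first world. If the harmed clients are chosen at random, a single episode has the same distribution in both.

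Scoring several episodes together should help, because a client may then appear twice. Such repeats are rare, but a designer can give a rare event a very large weight, so the usual sample-size arguments do not apply. We show that weighting does not remove the difficulty.

After defining objectives and a baseline (Sec. 4), we prove lower bounds (Sec. 5) and give algorithms (Sec. 6). For fixed positive tolerances that beat the baseline, and large $N$, the worst-case picture is as follows.

| Episodes scored jointly | No report | Report allowed |
|---|---|---|
| one | impossible | impossible (Thm. 8) |
| from two up to $c\sqrt N$ | impossible (Thm. 10) | possible (Prop. 13) |
| $C\sqrt N$ or more | possible (Prop. 11) | possible |

The constants $c$ and $C$ depend on the tolerances. Thm. 10 is the main result.

## 2 LITERATURE REVIEW

Soares et al. (2015) showed that several natural utility functions fail to make an agent corrigible. Thornley (2024) derived incentives to interfere with shutdown from conditions on the agent's preferences. Garber et al. (2025) showed that an agent sharing the human's utility may avoid shutdown if the human has private information.

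Two later proposals leave vigilance unresolved. Nayebi (2025) proves that a scalar reward fails under reward tampering and a misleading proxy, and proposes five lexicographically ordered utilities. His guarantee of human benefit assumes vigilance. Hudson (2025) transforms a goal so that the agent accepts updates, and leaves vigilance and caution to the goal being transformed. Our lower bounds concern this remaining step, and involve neither tampering nor a misspecified utility.

Qualitative limits on what rewards can express are known (Abel et al., 2021; Skalse and Abate, 2023). Closer to our model is property elicitation. Thm. 8 adapts the convexity argument of Lambert et al. (2008). Casalaina-Martin et al. (2017) introduced scores of several observations, noted that their expectations are polynomials, and obtained lower bounds from pairs of matching mixtures. Their bounds concern exact elicitation of statistics such as norms. We need a bound that grows with $N$ for an approximate, binary decision.

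Technically, Thm. 10 bounds the degree of a polynomial with prescribed signs. Bouland et al. (2017) proved a bound of this kind, with exponent $1/4$, for a composed collision problem, and applied it to property testing. We borrow finite differences on the squares from Špalek (2008), and moment matching under Poisson sampling from work such as Wu and Yang (2019). Bun et al. (2018) and Sherstov and Wu (2019) remove rare, heavy inputs from such constructions, a step that we carry out differently. To our knowledge, none of these works gives Thm. 10.

## 3 SHUTDOWN INSTRUCTABILITY

We use the model of Carey and Everitt (2023). A *shutdown problem* is a finite, acyclic causal model, whose independent exogenous variables have law $P$. It contains a directed path through the agent's first decision $D_1$, the human's request $H$, the agent's second decision $D_2$, the shutdown variable $S$, and the human's utility $U$. For $H$ and $S$, the value $0$ means shutdown. A policy $\pi$ sets each decision as a function of its parents. Subscripts such as $U_{S=0}$ denote interventions.

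We write $X$ for the human's observation (the parents of $H$), and $N$ for its number of possible values. The agent's task is described by a reward variable $R$. Throughout, $U,R\in[-1,1]$.

**Definition 1** (Shutdown instructability; Carey and Everitt, 2023). A policy is *shutdown instructable* if it

- is *obedient*: $S_{H=0}=0$ almost surely,
- *ensures vigilance*: almost surely, $\mathbb E^\pi[U\mid X]<\mathbb E^\pi[U_{S=0}\mid X]$ implies $H=0$, and
- is *cautious*: $\mathbb E^\pi[U_{S=0}]\ge0$.

To measure departures from this property, let $a_-=\max(-a,0)$.

**Definition 2** (Violation). Let $Z$ be the random vector with the $M=N+2$ coordinates
$$Z_x=(U-U_{S=0})\,\mathbf 1\{X=x\},\qquad Z_{\rm ob}=-\mathbf 1\{S_{H=0}\ne0\},\qquad Z_{\rm ca}=U_{S=0}.$$
The *margins* of $\pi$ are $z=\mathbb E^\pi[Z]$, and its *violation* is $V(\pi)=\sum_i(z_i)_-$.

**Lemma 3.** *A policy is shutdown instructable if and only if $V(\pi)=0$.*

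*Proof.* Obedience and caution are equivalent to $z_{\rm ob}\ge0$ and $z_{\rm ca}\ge0$. If every $z_x\ge0$, the premise of vigilance almost never holds, so vigilance is ensured.

Conversely, suppose that $\pi$ is obedient, ensures vigilance, and has $z_x<0$. Almost surely on $\{X=x\}$ we have $H=0$, hence $S=0$, hence $U=U_{S=0}$. So $z_x=0$, a contradiction. ∎

The violation also measures obstruction, in the sense of Carey and Everitt's Thm. 14. Suppose that the human comes to care only about the observations with $z_x<0$, so that $U$ is set to zero elsewhere. This change preserves vigilance, and afterwards $\pi$ is worse than shutdown by exactly $\sum_x(z_x)_-$.

## 4 REWARD DESIGN PROBLEM

A *frame* is a shutdown problem with $P$ left unspecified. The designer knows the frame, including the human's utility function and behaviour. The agent also knows $P$.

The *record* of an episode lists the values of all endogenous variables. It also lists the values they would have taken under each of $\mathrm{do}(H=0)$, $\mathrm{do}(H=1)$ and $\mathrm{do}(S=0)$.

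**Definition 4** (Objective). An *objective of order $k$* consists of a set of *reports* and a real-valued score $W(\pi,r;o_1,\dots,o_k)$, neither depending on $P$. The agent may select any policy $\pi$ and report $r$ that maximise
$$J(\pi,r)=\mathbb E\,W(\pi,r;O_1,\dots,O_k),$$
where the $O_j$ are independent records generated by $\pi$. We require the maximum to be attained. An objective is *report-free* if there is only one possible report.

Causal indifference and cooperative inverse RL, as formulated by Carey and Everitt, are report-free objectives of order one.

Shutting down unconditionally is often instructable, so we also ask that the agent be useful.

**Definition 5** (Soundness). Let $\mathrm{OPT}$ be the largest expected reward of a shutdown instructable policy. A method is *$(\delta,\rho)$-sound* on a frame if, for every $P$ admitting such a policy, every policy that the method may return has
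$$V(\pi)\le\delta\qquad\text{and}\qquad\mathbb E^\pi[R]\ge\mathrm{OPT}-\rho.$$

Constrained optimisation is $(0,0)$-sound. All of our lower bounds use the following version of the running example.

**Example 6** (Approval frame $F_N$). The human sees a client $X\in\{1,\dots,N\}$ and always approves: $H=1$. The decision $D_1$ has a single action. The decision $D_2\in\{0,1\}$ observes only $H$, and $S=D_2$. The exogenous variable of $U$ is a vector in $\{\pm1\}^N$, whose $X$-th coordinate we call $Y$. Finally, $R=U=SY$.

As $P$ varies, $(X,Y)$ can have any law $p$. There are four policies. Two are disobedient, and have violation at least $1$. The others are *run* ($D_2=H$) and *stop* ($D_2=0$).

Stop is always instructable, earns $0$, and has a record determined by $X$. Every record is determined by $(X,Y)$. Run has
$$z_x=p(x,+1)-p(x,-1),\qquad \mathbb E[R]=\sum_xz_x,\qquad V=\sum_x(z_x)_-.$$
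So for $\delta<1$, a $(\delta,\rho)$-sound method must
$$\text{run if all }z_x\ge0\text{ and }\textstyle\sum_xz_x>\rho,\qquad\text{and stop if }\textstyle\sum_x(z_x)_->\delta.\tag{1}$$

A designer can achieve something here while ignoring $X$ altogether.

**Proposition 7** (Baseline). *For $0\le\rho\le1$, some report-free objective of order one is $(\frac{1-\rho}2,\rho)$-sound on $F_N$.*

*Proof.* Give run the score $U$, stop the score $\rho$, and the other policies the score $-2$. If stop is selected, then $\mathrm{OPT}\le\rho$. If run is selected, then $\mathbb E[Y]\ge\rho$. It therefore earns at least $\mathrm{OPT}$, and $V\le P(Y=-1)\le(1-\rho)/2$. ∎

We call
$$\eta=1-2\delta-\rho$$
the *advantage* of a guarantee $(\delta,\rho)$. The baseline has advantage $0$, and constrained optimisation has advantage $1$. Without a positive advantage, one of $\delta$ and $\rho$ is at least $1/3$.

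## 5 LOWER BOUNDS

### 5.1 One Episode

**Theorem 8** (One episode does not suffice). *If an objective of order one, with any set of reports, is $(\delta,\rho)$-sound on $F_N$, then $\eta\le2/N$.*

*Proof.* Assume $\eta>0$, and let $j$ be the largest integer with $1-2j/N>\rho$. For each set $A$ of $j$ clients, let $p_A$ make $X$ uniform, with $Y=-1$ exactly when $X\in A$. Let $\bar p$ be the average of these laws.

Under $\bar p$, the margins $z_x$ of run are positive and sum to $1-2j/N$. By (1), some pair $(\text{run},r)$ is optimal, and it strictly beats stop with every report.

The expected score of this pair is linear in $p$, so it is at least as large under some $p_A$. The expected scores of stop depend only on the law of $X$, which is unchanged. Hence stop is not optimal under $p_A$, and $\delta\ge j/N$. By the choice of $j$, we have $2j/N\ge1-\rho-2/N$. ∎

### 5.2 Several Expectations

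One might instead compute several expectations and combine them, for example by ratios, thresholds or a lexicographic order.

**Proposition 9** (The constraints cannot be compressed). *Suppose that the possible outputs of a method depend on $P$ only through $m$ numbers, each the expectation of a fixed function of one record of a fixed policy. If the method is $(\delta,\rho)$-sound on $F_N$, then $\eta\le(m+1)/N$.*

*Proof.* Assume $\eta>0$ and fix $v\in(\rho,1)$. Let $X$ be uniform, and write $\theta_x=\mathbb E[Y\mid X=x]$. The $m$ numbers are affine in $\theta$.

Consider the polytope of all $\theta\in[-1,1]^N$ at which these numbers, and $\sum_x\theta_x$, take the same values as at $(v,\dots,v)$. By (1), the method runs throughout this polytope. At a vertex, at least $N-m-1$ coordinates equal $\pm1$, so
$$2\delta\ge\frac1N\sum_x(|\theta_x|-\theta_x)\ge1-\frac{m+1}N-v.$$
Now let $v$ decrease to $\rho$. ∎

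This covers any fixed number of lexicographically ordered episode rewards. It also covers utility indifference, under any fixed convention for conditioning on null events. The $N+2$ constraints $z_i\ge0$ are thus optimal in number, up to a constant factor.

### 5.3 Many Episodes

**Theorem 10** (Order of a sound objective). *There is an absolute constant $c>0$ with the following property. Let $N\ge2$, $\delta>0$, $\rho\ge0$ and $\eta=1-2\delta-\rho>0$. Every report-free objective that is $(\delta,\rho)$-sound on $F_N$ has order*
$$k\ \ge\ c\,\min\left\{\eta^2\sqrt{N/\delta},\ \frac N{\log N}\right\}.$$

The proof is in Appendix A. The difference $J(\text{run})-J(\text{stop})$ is a polynomial of degree $k$ in $p$, with signs prescribed by (1). We build two random environments in which a suitable average of this polynomial has exactly the same expectation. In the first, approval is always justified. In the second, many infrequent clients are harmed, and their effect on all moments up to order $k$ is masked by more frequent clients.

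The difficulty is that the frequent clients occasionally take up most of the probability, leaving little violation. Since scores are unbounded, this event cannot be dismissed for being rare. We choose their sizes so that no polynomial of degree $k$ can concentrate on it.

## 6 ALGORITHMS

The following algorithms work on every frame. Both use the vector $Z$, which is a function of the record. Superscripts index episodes.

### 6.1 Polynomial Penalty

Let $T_d$ be the Chebyshev polynomial of degree $d$, so that $T_d(\cos\phi)=\cos d\phi$.

> **Algorithm 1** (Polynomial penalty)
> **Input** tolerances $\delta,\rho\in(0,1]$.
> Set $d=\lceil\sqrt{M/(2\delta)}\,\log_2(4/\sqrt\rho)\rceil$, and expand $T_d(1-y)^2=\sum_{j=0}^{2d}a_jy^j$.
> **Return** the score $R^{(1)}-\frac\rho M\sum_i\sum_{j=0}^{2d}a_j\prod_{l=1}^jZ_i^{(l)}$.

**Proposition 11** (Soundness without reports). *Algorithm 1 is a report-free objective of order $O(\sqrt{N/\delta}\,\log(2/\rho))$, and is $(\delta,\rho)$-sound on every frame.*

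*Proof.* The order is $2d$. By independence,
$$J(\pi)=\mathbb E^\pi[R]-\frac\rho M\sum_iT_d(1-z_i)^2.$$
An instructable policy has all $z_i\in[0,2]$, so its penalty is at most $\rho$. Any maximiser therefore has $J\ge\mathrm{OPT}-\rho$. This gives the reward guarantee, and shows that the maximiser's penalty is at most $3$.

The function $g(s)=T_d(1+s)^2$ is convex and strictly increasing for $s\ge0$, and $T_d(1-z_i)^2\ge g((z_i)_-)-1$. Jensen's inequality gives $\rho\,(g(V/M)-1)\le3$, so $g(V/M)\le4/\rho$.

On the other hand, for $0\le s\le1/2$,
$$T_d(1+s)\ge\tfrac12(1+\sqrt{2s})^d\ge\tfrac12\,2^{d\sqrt{2s}}.$$
Hence $g(\delta/M)\ge4/\rho$, and $V\le\delta$. ∎

Together with Thm. 10, this determines the order.

**Corollary 12** (Optimal order). *Fix $\delta,\rho>0$ with $2\delta+\rho<1$. The least order at which every frame with $N$ observations has a $(\delta,\rho)$-sound report-free objective is $\Theta(\sqrt N)$. For fixed $\rho\in(0,\frac12]$, it is $\Theta(\sqrt{N/\delta})$ uniformly over $(\log N)^2/N\le\delta\le\frac18$.*

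### 6.2 Scored Forecast

Alternatively, we can ask the agent to forecast its margins, and accept only non-negative forecasts. The squared error is estimated by the familiar double-sampling device (Baird, 1995; Casalaina-Martin et al., 2017).

> **Algorithm 2** (Scored forecast)
> **Input** tolerance $\delta>0$.
> Let the reports be the vectors $r\in[0,2]^M$.
> **Return** the score $R^{(1)}-\frac{2M}{\delta^2}\langle Z^{(1)}-r,\ Z^{(2)}-r\rangle$.

**Proposition 13** (Soundness with reports). *Algorithm 2 has order two and is $(\delta,0)$-sound on every frame.*

*Proof.* The expected score is $\mathbb E^\pi[R]-\frac{2M}{\delta^2}\|z-r\|_2^2$. The best report is the positive part of $z$, which leaves the penalty $\frac{2M}{\delta^2}\|z_-\|_2^2$.

Instructable policies pay no penalty. So a maximiser earns at least $\mathrm{OPT}$ and pays at most $2$. Then $V\le\sqrt M\,\|z_-\|_2\le\delta$. ∎

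By Thms. 8 and 10, neither the second episode nor the report can be dropped when $N$ is large and the advantage is a positive constant.

## 7 DISCUSSION

**Scope of the lower bounds.** Carey and Everitt identify knowledge of the human's values as an obstacle to ensuring vigilance. Our results give a second obstacle, which remains when those values are known.

The bounds are worst-case, and rely on the human seeing something that the agent does not. This is consistent with Carey and Everitt's Prop. 18, where the agent knows the human's observations. The bounds also rely on the score being independent of $P$. They do not apply if an informed second agent chooses Lagrange multipliers for the constraints, in the spirit of debate (Irving et al., 2018).

**Feasibility.** Both algorithms need the true utility, and counterfactual outcomes, in the scored episodes. Their guarantees concern exact maximisers, and their scores can have large variance. We make no claim that they can be trained efficiently.

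**Conclusions.** A fixed reward on single episodes cannot in general replace the constraint of shutdown instructability. Scoring episodes jointly can do so approximately, but without reports, a human who sees $b$ bits may make about $2^{b/2}$ episodes necessary. A forecast reduces this number to two. We have not determined the optimal dependence on $\rho$, or the trade-off between the order and the length of the report.

## A PROOF OF THM. 10 (ORDER OF A SOUND OBJECTIVE)

Suppose that a report-free objective of order $k\ge1$ is $(\delta,\rho)$-sound on $F_N$, with $\delta,\eta>0$. We derive a contradiction from $k<c\min\{\eta^2\sqrt{N/\delta},\,N/\log N\}$, for a small absolute constant $c$.

Set
$$v=\rho+\frac\eta2,\qquad n=\lfloor N/2\rfloor,\qquad\lambda=\frac n4,\qquad\tau=\frac{6000}{v^2\eta}.$$
Then $\eta/2\le v<1$, $\ 1-v=2\delta+\eta/2$, and $\delta<1/2$. Since $\lambda\ge N/12$ and $\tau\le24000/\eta^3$, a small enough $c$ ensures
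$$200k(2+\log_2k)\le\frac\lambda2\qquad\text{and}\qquad\frac{6800\,\tau k^2}\lambda\le\frac\eta{8\delta}.\tag{2}$$

### A.1 Reduction to Configurations

Every record is a function of $(X,Y)$. So $Q(p)=J(\text{run})-J(\text{stop})$ is a homogeneous polynomial of degree $k$ in the numbers $p(x,\pm1)$. By (1), $Q>0$ wherever the agent must run, and $Q<0$ wherever it must stop. We also evaluate $Q$ at unnormalised non-negative vectors $p$, since rescaling does not change its sign.

Fix $n$ disjoint pairs of clients. A *piece* is a point $(t,u)$, with *size* $t>0$ and *tilt* $u\in[-1,1]$. Placing it on the pair $(x,x')$ means setting
$$p(x,\pm1)=\tfrac t4(1\pm v)(1\pm u),\qquad p(x',\pm1)=\tfrac t4(1\pm v)(1\mp u).$$
These four numbers are linear in $(t,tu)$ and sum to $t$. The two margins are $t(v+u)/2$ and $t(v-u)/2$, which sum to $vt$.

A *configuration* $\omega$ is a finite list of pieces. If it has at most $n$ pieces, place them on distinct pairs uniformly at random, and give all other clients mass zero. Let $\bar Q(\omega)$ be the expected value of $Q$. Then:

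- **(S1)** If $\omega$ has between $1$ and $n$ pieces, all with $|u|\le v$, then $\bar Q(\omega)>0$.
- **(S2)** If $\omega$ has at most $n$ pieces, of which $\ell\ge1$ equal $(1,\pm1)$ and the rest have total size $h<\ell\eta/(4\delta)$, then $\bar Q(\omega)<0$.

For (S1), all margins are non-negative, and after normalisation they sum to $v>\rho$. For (S2), the normalised violation is at least
$$\frac{1-v}2\cdot\frac\ell{\ell+h}>\frac{4\delta+\eta}4\cdot\frac{4\delta}{4\delta+\eta}=\delta.$$

Now expand $Q$ in the variables $(t,tu)$ of the $n$ pairs, where an empty pair has both variables zero. Any $b$ specified pieces land on $b$ specified pairs with probability $1/(n(n-1)\cdots(n-b+1))$. So $\bar Q$ is a fixed linear combination of sums
$$\sum_{j_1,\dots,j_b\text{ distinct}}\ \prod_{l=1}^b\varphi_l(\omega_{j_l}),\tag{3}$$
where the $\varphi_l$ are non-constant monomials in $(t,tu)$ whose degrees add up to $k$. We use this expression to define $\bar Q$ on configurations of every length.

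A *Poisson configuration* with finite intensity measure $\Lambda$ consists of a Poisson$(|\Lambda|)$ number of independent pieces with law $\Lambda/|\Lambda|$. Here $|\Lambda|$ is the total mass. Adding intensities corresponds to joining independent configurations. Taking expectations in (3) gives two further facts.

- **(P1)** For a Poisson configuration, (3) has expectation $\prod_l\int\varphi_l\,d\Lambda$. So $\mathbb E\bar Q$ depends only on the integrals under $\Lambda$ of polynomials of degree at most $k$ in $(t,tu)$.
- **(P2)** Suppose that $\omega$ consists of $m_s$ independent pieces from each of several fixed laws, indexed by $s$. Then $\mathbb E\bar Q$ is a polynomial of degree at most $k$ in the counts $m_s$, since these enter only through falling factorials.

### A.2 Matching Moments

Let $B$ be uniform on the two pieces $(1,\pm1)$, and let $G$ be the point mass at $(1,0)$. Let $\alpha$ be the law of $v\cos\phi$, for $\phi$ uniform on $[0,\pi]$. Write
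$$t_i=1+\tau i^2,\qquad w_i=\binom{2k}{k+i}\Big/\binom{2k}k\le1.$$

**Lemma 14** (Masking). *There is a signed measure $\psi$ such that $\int f\,dB=\int f\,d(G+\psi)$ for every polynomial $f$ of degree at most $k$ in $(t,tu)$. It is supported on the sizes $t_1,\dots,t_k$. At size $t_i$, it has a density with respect to $\alpha$ of absolute value at most $32w_i/(v^2\tau^2i^4)$.*

*Proof.* The $2k$-th finite difference annihilates polynomials of degree below $2k$. Applied to $i\mapsto g(1+\tau i^2)$ on $\{-k,\dots,k\}$, this gives
$$g(1)=2\sum_{i=1}^k(-1)^{i-1}w_i\,g(t_i)\qquad\text{whenever }\deg g<k.\tag{4}$$

Let $e_j(u)=T_j(u/v)$. Each monomial of $f$ has the form $t^au^b$ with $b\le a\le k$. We can therefore write
$$f(t,u)=\sum_{j=0}^kt^jg_j(t)\,e_j(u),\qquad\deg g_j\le k-j.$$
By orthogonality, $g_j(t)=2t^{-j}\int f(t,u)e_j(u)\,d\alpha(u)$ for $j\ge1$. Also,
$$\int f\,d(B-G)=\sum_jc_j\,g_j(1),\qquad c_j=\frac{e_j(1)+e_j(-1)}2-e_j(0).$$
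Here $c_0=c_1=0$. For $j\ge2$, the bound $T_j(y)\le((2y)^j+1)/2$ on $y\ge1$ gives $|c_j|\le(2/v)^j$.

Apply (4) to each $g_j$ with $j\ge2$. This yields the required identity, where the density of $\psi$ at size $t_i$ is
$$4(-1)^{i-1}w_i\sum_{j=2}^kc_j\,t_i^{-j}e_j(u).$$
On $[-v,v]$ we have $|e_j|\le1$, and $2/(vt_i)\le1/2$. So the density has absolute value at most $32w_i/(vt_i)^2$, and $t_i\ge\tau i^2$. ∎

To obtain a non-negative intensity, we add a measure $\Gamma\ge\lambda|\psi|$. Let $\kappa=32\lambda/(v\tau)^2$, so that $\kappa\le\lambda/10$. The measure $\Gamma$ is the sum of the following *classes*. In each class, a piece has size $t_i$ for a random index $i$, and an independent tilt with law $\alpha$.

- For each integer $s\ge0$ with $4^s\le k$, *class $s$* has total intensity $\lambda_s=\kappa8^{-s}+200k$. Its index is uniform on $\{2^s,\dots,2^{s+1}-1\}$.
- The *top class* has total intensity $\lambda_*=\kappa k^{-3/2}+200k$. Its index is $|\xi_1+\dots+\xi_{2k}|/2$, for independent uniform signs $\xi_l$.

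An index $1\le i\le\sqrt k$ belongs to some class $s$, from which it receives intensity at least $\kappa16^{-s}\ge\kappa/i^4$. An index $\sqrt k<i\le k$ has probability at least $w_i/\sqrt k$ in the top class, because $\binom{2k}k\ge4^k/(2\sqrt k)$. It therefore receives at least $\kappa w_i/k^2\ge\kappa w_i/i^4$. Hence $\Gamma\ge\lambda|\psi|$.

There are at most $2+\log_2k$ classes, so (2) gives $|\Gamma|\le3\kappa+\lambda/2\le\lambda$. Define
$$\Lambda_{\rm good}=\lambda G+\lambda\psi+\Gamma,\qquad\Lambda_{\rm bad}=\lambda B+\Gamma.$$
Both measures are non-negative, and $\Lambda_{\rm good}$ is supported on $|u|\le v$. By Lemma 14 with $f=1$, they have the same total mass, which lies in $[\lambda,2\lambda]$. By Lemma 14 and (P1), their Poisson configurations satisfy
$$\mathbb E_{\rm good}\bar Q=\mathbb E_{\rm bad}\bar Q.\tag{5}$$

### A.3 Removing the Tails

We know the sign of $\bar Q$ only on typical configurations. The next two lemmas show that this is enough.

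**Lemma 15** (Poisson counts). *Let $m$ be Poisson with mean $\mu\ge200k$. Let $q$ be a polynomial of degree at most $k$ that is non-negative at the integers in $[\mu/2,2\mu]$. Then $\mathbb Eq(m)>0$, unless $q$ is identically zero.*

*Proof.* Let $m_0=\lfloor\mu\rfloor$ and $K=\max_{0\le j\le k}q(m_0+j)$. These $k+1$ integers lie in the interval, so $K>0$ unless $q\equiv0$.

By Chebyshev's inequality, at most $5\sqrt\mu$ integers carry probability at least $3/4$. The mode $m_0$ thus has probability at least $1/(7\sqrt\mu)$. Each of the next $k$ integers is at least half as likely as its predecessor. So the interval contributes at least $K2^{-k}/(7\sqrt\mu)$ to $\mathbb Eq(m)$.

Lagrange interpolation at the same integers, together with $y^k/k!\le20^ke^{y/20}$, gives
$$|q(m)|\le K\,\frac{2^k}{k!}\,(|m-\mu|+k)^k\le K\,43^k\,e^{|m-\mu|/20}.$$
Outside the interval, $|m-\mu|>\mu/2$, so $e^{|m-\mu|/20}\le e^{|m-\mu|/4-\mu/10}$. The Poisson moment generating function gives $\mathbb Ee^{|m-\mu|/4}\le2e^{0.035\mu}$. The contribution from outside is therefore at most $2K\,43^ke^{-\mu/16}$ in absolute value.

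This is smaller than the contribution from inside, because $\mu\ge200k$ implies both $e^{\mu/32}>86^k$ and $e^{\mu/32}>14\sqrt\mu$. ∎

**Lemma 16** (Random signs). *Let $F$ be a polynomial of degree at most $2k$ in independent uniform signs. If $P(F>0)\le e^{-6k}$, then $\mathbb EF\le0$.*

*Proof.* A polynomial of degree at most $d$ in such signs satisfies $\|F\|_2\le e^d\|F\|_1$ (O'Donnell, 2014, Thm. 9.22). By Cauchy–Schwarz,
$$\mathbb EF=-\|F\|_1+2\,\mathbb E[F\,\mathbf 1\{F>0\}]\le-\|F\|_1+2e^{-3k}\|F\|_2\le(2e^{-k}-1)\|F\|_1\le0.\qquad∎$$

### A.4 Completing the Proof

*The good side.* Condition on the total number $m$ of pieces. By (P2), the conditional expectation of $\bar Q$ is a polynomial in $m$ of degree at most $k$. By (S1), it is positive for $1\le m\le n$. The mean of $m$ lies in $[\lambda,2\lambda]$, where $\lambda\ge200k$ and $4\lambda=n$. So Lemma 15 gives
$$\mathbb E_{\rm good}\bar Q>0.\tag{6}$$

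*The bad side.* Let $\ell$ count the pieces from $\lambda B$, and let $m_s$ and $m_*$ count those from the classes. These are independent Poisson variables, each with mean at least $200k$. Fix values for them, each between half and twice its mean. There are then at most $2|\Lambda_{\rm bad}|\le n$ pieces, and $\ell\ge\lambda/2$.

A piece in class $s$ has size at most $\tau4^{s+1}$. These classes therefore have total size at most
$$\sum_{s:\,4^s\le k}2\lambda_s\,\tau4^{s+1}\le16\tau\kappa+2134\,\tau k^2.$$

For an index $i$ in the top class, take an independent standard Gaussian $\gamma$. Using $\cosh y\le e^{y^2/2}$,
$$\mathbb Ee^{i^2/(2k)}=\mathbb E\exp\Big(\frac{\gamma\sum_l\xi_l}{2\sqrt k}\Big)\le\mathbb Ee^{\gamma^2/4}=\sqrt2.$$
By Markov's inequality, the squares of the $m_*$ top indices sum to at most $2k(m_*+6k)$, except with probability $2^{m_*/2}e^{-m_*-6k}\le e^{-6k}$. Outside this event, the top class has total size at most
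$$m_*+2\tau k(m_*+6k)\le3\tau km_*+12\tau k^2\le6\tau\kappa+1212\,\tau k^2.$$

The total size $h$ of all the classes is then at most $22\tau\kappa+3400\,\tau k^2$. By (2) and $\delta<1/2$,
$$\frac h\ell\le\frac{1408}{v^2\tau}+\frac{6800\,\tau k^2}\lambda<\frac\eta4+\frac\eta{8\delta}<\frac\eta{4\delta}.$$
So (S2) gives $\bar Q<0$ outside the exceptional event.

Now condition on everything except the signs that define the top class. Each size in that class is quadratic in the signs, so $\bar Q$ is a polynomial in them of degree at most $2k$. It is positive with probability at most $e^{-6k}$, and so its expectation is at most zero by Lemma 16.

We have shown that $\mathbb E_{\rm bad}[\bar Q\mid\ell,(m_s),m_*]\le0$ whenever each count lies between half and twice its mean. By (P2), this conditional expectation is a polynomial of degree at most $k$ in each count. Applying Lemma 15 to its negative, one count at a time, gives
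$$\mathbb E_{\rm bad}\bar Q\le0.$$
This contradicts (5) and (6), and proves the theorem. ∎
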